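# Matching Several Optimal Values: Thresholds for the Inverse Optimal Value Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed and Guan showed that finding a cost vector that gives a linear program a prescribed optimal value is NP-hard, but polynomial when the set of feasible cost vectors has a least element. They named the version with several prescribed values as the next step. We determine how many values can be matched, to an accuracy given in binary, when the cost set is a polytope. We consider two hypotheses. The first is that the cost set has a least element. The second is that the targets come from a uniformly random feasible cost vector, with failure probability $\delta$ allowed in time polynomial in $1/\delta$. If one-way functions exist, the number of targets that can be matched in polynomial time equals the number of these hypotheses that hold. In particular, on a box two random targets can be matched, while for three there are instances on which every polynomial algorithm has negligible success probability. The lower bound for two random targets without a least element uses an extended formulation of the cost set. For sets given by inequalities in the costs alone, it assumes exponentially hard one-way functions.

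**Keywords.** Inverse optimization, Average-case complexity, Linear programming, One-way functions.

## 1. Introduction

The inverse optimal value problem asks for a cost vector, from a given set $C$, at which the optimal value of a linear program is as close as possible to a target. Ahmed and Guan [1] proved it NP-hard. They also proved that a line search solves it when $C$ contains its componentwise minimum $c^L$ [1, Theorem 5.2]. In the experiments in which they computed the target from a vector of $C$, their heuristic reached it on every instance. Their motivating application, bandwidth pricing [12], has one target for each pair of cities, and they present their work as a first step towards this *inverse multi optimal value problem*.

The work we know on the complexity of these problems concerns the worst case. Fekete *et al.* [6] and Cui and Hochbaum [4] identified hard and easy cases of prescribing shortest path lengths. Černý and Hladík [3] treated a single target with interval coefficients. Observed prices, however, come from some underlying cost vector, and such targets might be much easier to match than adversarial ones.

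In this paper we find the exact limit of both sources of tractability. Table 1 gives the largest number of targets that can be matched in polynomial time, assuming that one-way functions exist. Accuracy is encoded in binary, and $C$ is a polytope that may be described with auxiliary variables. Without auxiliary variables, the upper right entry needs exponentially hard one-way functions.

**Table 1.** Largest tractable number of targets

| | worst-case targets | targets from a uniform $\hat c\in C$ |
|---|---|---|
| general $C$ | 0 (by [1]) | 1 (Proposition 5.1, Theorem 3.2) |
| $c^L\in C$ | 1 ([1], Proposition 3.1) | 2 (Theorems 5.1 and 3.1) |

The main result is the lower right entry. Two random targets can be matched for arbitrary linear programs, although the level sets involved are nonconvex and the worst case is NP-hard. With three targets, even a box of costs can hide any one-way function. Under a worst-case lattice assumption, three shortest path lengths in a series-parallel network are already hard to match, when some link prices are tied together.

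Several ingredients have precedents.

- The penalty $\min\{u,1-u\}$ comes from [1, Lemma 3.1], and the linearization of circuits from Valiant [13] and Yannakakis [14].
- Ko [10] related the worst-case inversion of planar real functions to one-way functions. Gupta *et al.* [7] hid a one-way function in the signs of a random vector to show that posterior sampling is hard, using polynomially many measurements. Here there are only three measurements, and each must be concave and non-decreasing.
- Applying the intermediate value theorem along a level set is familiar from the Toeplitz–Hausdorff theorem. Hollender *et al.* [8] did so algorithmically for monotone planar maps, with boundary sign conditions supplied in advance. We have no such conditions, and the main step of our algorithm is to produce them by sampling.

## 2. Problem Statement, Notation, and Assumptions

For $k=1,\dots,K$, let

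$$Q_k(c):=\min\{c^Tx \mid A_kx=b_k,\ x\ge 0\},\qquad c\in C\subseteq\mathbb R^n. \tag{1}$$

All data are rational, and we assume the following.

**(A1)** Each linear program is feasible, and is bounded for every $c\in C$.

**(A2)** $C$ is a non-empty polytope given by linear inequalities, possibly with auxiliary variables.

We call $C$ *explicit* if there are no auxiliary variables. The vectors $c^L$ and $c^U$ are the componentwise minimum and maximum of $C$, and $e$ is a vector of ones. A *box* may have fixed coordinates. Uniform distributions on $C$ refer to its affine hull.

An *instance* consists of $Q_1,\dots,Q_K$, $C$ and a rational $\varepsilon>0$. Its binary length is $L$. A target vector $z$ is *generated by* $\hat c\in C$ if $|z_k-Q_k(\hat c)|\le\varepsilon$ for all $k$. A *solution* for $z$ is a rational $c\in C$ with

$$|Q_k(c)-z_k|\le5\varepsilon\qquad(k=1,\dots,K).$$

A class of instances is *tractable in the worst case* if a randomized polynomial algorithm finds a solution, with probability at least $1/2$, for every generated $z$.

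*Random targets* are obtained by drawing $\hat c$ uniformly from $C$ and revealing only $z_k=\varepsilon\lfloor Q_k(\hat c)/\varepsilon\rfloor$. A class is *tractable for random targets* if, for every instance and every $\delta\in(0,1)$, a randomized algorithm finds a solution with probability at least $1-\delta$ in time polynomial in $L$ and $1/\delta$. The probability is over $\hat c$ and the algorithm's coins. Algorithms are stopped at their time bounds, so they can be run on any $z$.

Each $Q_k$ is concave and non-decreasing. By duality, $Q_k(c)\ge z$ is expressed by the linear system $A_k^T\pi\le c$, $b_k^T\pi\ge z$. Standard bounds on vertices give a computable $\Lambda=2^{\mathrm{poly}(L)}$ that bounds the $\ell_1$-diameter of $C$ and the $\ell_1$-Lipschitz constants of the $Q_k$ on $C$.

We use random sampling from convex bodies [5] in the following form.

**Proposition 2.1.** *In time polynomial in $L$, $\log(1/\zeta)$ and $1/\delta$, one can generate a rational $y'\in C$ that can be coupled with a uniform $y\in C$ so that $\|y-y'\|_1\le\zeta$ with probability at least $1-\delta$.*

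Our hard instances use functions of the form

$$u\mapsto\min\{u^Tx+f^Tx'\mid (x,x')\in X\}, \tag{2}$$

where $X$ is a polytope in the non-negative orthant. To reach form (1), add slack variables, append the constant costs to $c$ as fixed coordinates, and let each program set the variables it does not use to zero. A box of vectors $u$ then gives a box $C$.

A polynomial-time computable family $\Phi:\{0,1\}^m\to\mathbb Z_+$ is *one-way* if every randomized polynomial algorithm, given $\Phi(\beta)$ for a uniform $\beta$, finds a preimage with negligible probability $m^{-\omega(1)}$. It is *exponentially hard* if this also holds for algorithms running in time $2^{o(m)}$.

## 3. Complexity

We begin with the worst case. The reduction of [1, Lemma 3.1] covers $K=1$ in our formulation: for small $\varepsilon$, any solution rounds to a solution of the underlying binary integer system. A least element does not help with a second target.

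**Proposition 3.1.** *For $K=2$ and $C$ a box, finding a solution for every generated target is strongly NP-hard.*

*Proof.* Given a graph on $\{1,\dots,m\}$ with edge set $\mathcal E$ and an integer $h$, define on $[0,1]^m$

$$Q_1(u)=m\,e^Tu+\sum_{ij\in \mathcal E}\min\{0,1-u_i-u_j\},\qquad Q_2(u)=m\,e^Tu+\sum_i\min\{u_i,1-u_i\}.$$

The term $m\,e^Tu$ makes all slopes non-negative, so both have form (2). Put $z_1=z_2=mh$ and $\varepsilon=1/100$. An independent set of size $h$ generates $z$.

Conversely, a solution $u$ has $Q_2(u)-Q_1(u)\le 1/10$. Hence $u$ is within $\ell_1$-distance $1/10$ of a binary vector, and the support of that vector contains no edge. Also $|m\,e^Tu-mh|\le3/20$, so the support has size $h$. □

For random targets, the hard instance must arise from a typical cost vector, and the targets must not reveal the hidden bits. We use the following encoding.

A *representation* of $\Phi:\{0,1\}^m\to\mathbb Z_+$ consists of a polytope $P$ of points $(y,g)$ with coordinates in $[0,1]$, a linear form $\varphi$, and an integer $\Gamma\ge1$. We require that every $\beta\in\{0,1\}^m$ is the $y$-part of a point of $P$, and that

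$$|\varphi(y,g)-\Phi(\beta)|\le\Gamma\|y-\beta\|_1\qquad\text{for all }(y,g)\in P,\ \beta\in\{0,1\}^m. \tag{3}$$

For a subset sum function $\Phi(\beta)=w^T\beta$, take $P=[0,1]^m$, $\varphi=w^Ty$ and $\Gamma=\max\{1,w_1,\dots,w_m\}$.

**Lemma 3.1.** *A representation of $\Phi$ can be computed in polynomial time from a Boolean circuit for $\Phi$.*

*Proof.* Suppose the circuit has $s$ NAND gates and $\ell$ output bits. For a gate $g_j$ with inputs $a,b$, impose $g_j\ge1-a$, $g_j\ge1-b$ and $g_j\le2-a-b$. The true gate values on any binary input are feasible.

Let stars denote the true values on input $\beta$. If $g_j^*=1$, one of the first two inequalities gives $|g_j-g_j^*|\le|a-a^*|+|b-b^*|$. If $g_j^*=0$, the third gives the same bound. By induction, every gate has error at most $2^s\|y-\beta\|_1$. Let $\varphi$ read the outputs as a binary number, and take $\Gamma=2^{s+\ell}$. □

For $p,q\in\mathbb R^m$, define two functions of form (2):

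$$S(p,q):=\sum_i\min\{p_i,q_i\},\qquad S_\Phi(p,q):=\min_{(y,g)\in P}\ \big\{p^T(e-y)+q^Ty+\varphi(y,g)\big\}.$$

**Lemma 3.2.** *Suppose $|p_i-q_i|\ge\Gamma$ for all $i$. Let $\beta_i=1$ if $p_i>q_i$, and $\beta_i=0$ otherwise. Then $S_\Phi(p,q)=S(p,q)+\Phi(\beta)$.*

*Proof.* We have

$$p^T(e-y)+q^Ty=S(p,q)+\sum_i|p_i-q_i|\,|y_i-\beta_i|\ge S(p,q)+\Gamma\|y-\beta\|_1.$$

By (3), the objective is at least $S(p,q)+\Phi(\beta)$. Equality holds at $y=\beta$. □

**Theorem 3.1.** *From a representation of $\Phi$ one can construct in polynomial time an instance with $K=3$ and $C$ a box that has the following property. If an algorithm solves it for random targets with probability $\rho$, then one call to that algorithm inverts $\Phi$ on a uniform input with probability at least $(\rho-2^{1-m})/m$.*

*Consequently, if one-way functions exist, there is a family of such instances on which every randomized polynomial algorithm has negligible success probability.*

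*Proof.* Put $N=2^{m+1}m\Gamma$ and $\varepsilon=1/20$. On the box $[0,2N]^m$, define

$$\begin{aligned}
Q_1(u)&=S(u,Ne),\\
Q_2(u)&=\tfrac12S\big(u,(N-2\Gamma)e\big)+\tfrac12S\big(u,(N+2\Gamma)e\big),\\
Q_3(u)&=S_\Phi(u,Ne).
\end{aligned}$$

Let $\beta(u)$ indicate the coordinates with $u_i>N$. Checking each coordinate separately gives

$$Q_1(u)-Q_2(u)=\tfrac12\sum_i\max\{0,\ 2\Gamma-|u_i-N|\}. \tag{4}$$

We first show that solutions yield preimages. Let $u$ be a solution for $z=(t,t,t+v)$, where $v$ is an integer. Then (4) is at most $1/2$, so $|u_i-N|\ge2\Gamma-1\ge\Gamma$ for all $i$. Lemma 3.2 gives $Q_3(u)-Q_1(u)=\Phi(\beta(u))$. This integer is within $1/2$ of $v$, so $\Phi(\beta(u))=v$.

Next let $\hat u$ be uniform, so that $\hat\beta=\beta(\hat u)$ is uniform. Let $E$ be the event that $\hat\beta\ne e$ and $|\hat u_i-N|\ge2\Gamma$ for all $i$. It fails with probability at most $2^{-m}+2m\Gamma/N=2^{1-m}$. On $E$, equation (4) and Lemma 3.2 show that the random targets are

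$$(z_1,\ z_1,\ z_1+\Phi(\hat\beta)).$$

Here we use that rounding to multiples of $1/20$ commutes with adding an integer.

It remains to simulate $z_1$ without knowing $\hat\beta$. Let $Z$ be the set of multiples of $\varepsilon$ in $[0,mN)$. Condition on $\hat\beta=\beta\ne e$. Then $Q_1(\hat u)$ is a sum of independent terms, at least one of which is uniform on $[0,N]$. Its density is therefore at most $1/N$. So $z_1\in Z$ almost surely, and

$$\Pr(z_1=t\mid\hat\beta=\beta)\le\varepsilon/N=m/|Z|\qquad(t\in Z).$$

Given $v$, the inverter draws $t$ uniformly from $Z$, runs the algorithm on $(t,t,t+v)$, and returns $\beta(u)$ for the output $u$. Let $\sigma(t,v)$ be the probability that this run yields a solution. Then

$$\rho\le2^{1-m}+\sum_{\beta\neq e}2^{-m}\sum_{t\in Z}\frac m{|Z|}\,\sigma(t,\Phi(\beta))\le2^{1-m}+m\Pr(\text{the inverter succeeds}).$$

The last assertion follows from Lemma 3.1. □

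The linear programs can be taken to be network problems. We use the following theorem of Micciancio and Regev [11], which builds on Ajtai [2]. For $m=d^2$ there is a polynomially bounded modulus $q=q(d)$ with this property. Suppose that, for uniform $B\in\{0,\dots,q-1\}^{d\times m}$, a non-zero $v\in\{-1,0,1\}^m$ with $Bv\equiv0\pmod q$ can be found in polynomial time with inverse polynomial probability. Then the shortest independent vectors problem (SIVP) can be approximated within a polynomial factor on every $d$-dimensional lattice, in randomized polynomial time.

**Corollary 3.1.** *Consider either of the following classes:*

(i) *three shortest path lengths in a series-parallel network, with $c^L\in C$;*

(ii) *the minimum costs of three supply-demand vectors in one uncapacitated network, with $C$ a box.*

*If a randomized polynomial algorithm matches random targets with inverse polynomial probability on every instance of the class, then SIVP has a randomized polynomial-time approximation within a polynomial factor.*

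*Proof.* Take $\Phi(\beta)=w^T\beta$ in Theorem 3.1, so that $Q_3(u)=\sum_i\min\{u_i,N+w_i\}$. Each $Q_k$ is now a sum of terms $\alpha\min\{u_i,\tau\}$, with $\alpha\in\{\frac12,1\}$ and $\tau\ge0$.

For (i), represent each term by two parallel links of prices $\alpha u_i$ and $\alpha\tau$, and join all these pairs in series, grouped by $k$. Then $Q_k$ is the distance between the ends of the $k$th group. The price vector is an injective, non-decreasing affine function of $u$. So $C$ has a least element, and the uniform distribution is preserved.

For (ii), use one arc of price $u_i$ for each $i$. Give each term its own source and sink. Join them by an arc of price $\tau$, and also through the arc for $u_i$ by two free arcs. The $k$th supply-demand vector ships $\alpha$ units for each term of $Q_k$.

Finally, as in the subset sum hash functions of [9], pack the columns of $B$ into integers $w_i=\sum_jB_{ji}(mq)^{j-1}$. There are no carries, so $w^T\beta=w^T\beta'$ implies $B\beta=B\beta'$. The function $\Phi$ takes at most $(mq)^d$ values. Hence an inverter returns the original input $\beta$ with probability at most $(mq)^d2^{-m}$, which is negligible. Any other preimage $\beta'$ gives the required vector $v=\beta-\beta'$. □

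Without a least element, the shape of $C$ can do the work of the function $Q_2$ in (4).

**Theorem 3.2.** *If one-way functions exist, the class $K=2$ is not tractable for random targets. If exponentially hard one-way functions exist, this remains true for explicit $C$.*

*Proof.* Let $\Phi$ have $m=hr$ inputs, adding dummy inputs if necessary. Put $\varepsilon=1/20$, $R=h(r+r^2)\Gamma$, and

$$D=\Big\{u\in\mathbb R^r\ \Big|\ \sum_i\max\{|u_i|,\Gamma\}\le(r+r^2)\Gamma\Big\}.$$

The variable costs are $(u,-u)$ with $u\in D^h$, and the two functions are

$$Q_1=S(u,-u)=-\|u\|_1,\qquad Q_2=S_\Phi(u,-u).$$

Let $\beta(u)$ indicate the positive coordinates of $u$. Let $Z$ be the set of multiples of $\varepsilon$ in $[-R,-R+\Gamma/4]$, so that $|Z|\le6\Gamma$.

Suppose $u$ is a solution for $(t,t+v)$, with $t\in Z$ and $v$ an integer. Since $u\in D^h$,

$$\sum_i\max\{0,\Gamma-|u_i|\}\le R-\|u\|_1\le\Gamma/4+1/4\le\Gamma/2.$$

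Thus $2|u_i|\ge\Gamma$ for all $i$, and Lemma 3.2 gives $\Phi(\beta(u))=v$ as before.

Let $\hat u$ be uniform in $D^h$. Call $\sum_i(|\hat u_i|-\Gamma)$, summed over one block of $r$ coordinates, the *excess* of that block. Let $E$ be the event that $|\hat u_i|\ge\Gamma$ for all $i$ and every block has excess at least $r^2\Gamma-\Gamma/(4h)$.

In one block, the points with all $|u_i|\ge\Gamma$ and excess at most $s$ have volume $(2s)^r/r!$. The set $D$ lies in the $\ell_1$-ball of radius $(r+r^2)\Gamma$. So each block meets its condition with probability at least

$$\Big(1+\frac1r\Big)^{-r}\Big[1-\Big(1-\frac1{4hr^2}\Big)^r\Big]\ge\frac1{12hr^2}.$$

Run the supposed algorithm with $\delta=\frac12(12hr^2)^{-h}\le\frac12\Pr(E)$. Conditional on $E$, it succeeds with probability at least $1/2$.

On $E$ we have $z_1\in Z$ and $z_2=z_1+\Phi(\beta(\hat u))$. By symmetry, conditional on $E$, the vector $\beta(\hat u)$ is uniform and independent of $z_1$. The excesses are conditionally independent. Each has density proportional to $s^{r-1}$ on an interval of length $\Gamma/(4h)$, and varies there by a factor of at most $2$. Hence $Q_1$ has conditional density at most $8h/\Gamma$, and

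$$\Pr(z_1=t\mid E)\le8h\varepsilon/\Gamma\le3h/|Z|.$$

As in Theorem 3.1, running the algorithm on $(t,t+v)$ with $t$ uniform in $Z$ inverts $\Phi$ with probability at least $1/(6h)$.

For the first assertion, take $h=1$. Then $D$ has a description of size $O(m)$ with auxiliary variables, and $1/\delta=24m^2$. The inverter runs in polynomial time.

For the second, take $r=\lceil\sqrt{m\log m}\rceil$ and $h=\lceil m/r\rceil$. The set $D$ is described explicitly by $3^r$ inequalities, one for each choice of a term from every $\max\{u_i,-u_i,\Gamma\}$. Both $L$ and $1/\delta$ are $2^{O(\sqrt{m\log m})}$, and so is the running time of the inverter. □

## 4. Structural results

Throughout this section we assume $c^L\in C$. We first show that one can move between two cost vectors while controlling one optimal value.

**Lemma 4.1.** *For rational $a,b\in C$ there is a path $\gamma:[0,1]\to C$ from $a$ to $b$, with Lipschitz constant $2^{\mathrm{poly}(L)}$, such that*

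$$|Q_1(\gamma(\theta))-(1-\theta)Q_1(a)-\theta Q_1(b)|\le\varepsilon .$$

*For rational $\theta$, the point $\gamma(\theta)$ can be computed by linear programming.*

*Proof.* Let $\eta=\varepsilon/\Lambda$ and $F(c)=Q_1(c)+\eta e^T(c-c^L)$. On $C$, the function $F$ is concave, has Lipschitz constant $\Lambda'=\Lambda+\eta$, and satisfies $0\le F-Q_1\le\varepsilon$. Moreover,

$$F(c')-F(c)\ge\eta\|c'-c\|_1\qquad\text{whenever }c\le c'. \tag{5}$$

Put $p(\theta)=(1-\theta)a+\theta b$ and $\ell(\theta)=(1-\theta)F(a)+\theta F(b)$. Monotonicity and concavity give

$$F(c^L)\le\ell(\theta)\le F(p(\theta)).$$

By (5), exactly one point $\gamma(\theta)$ of the segment $[c^L,p(\theta)]$ has $F(\gamma(\theta))=\ell(\theta)$. Thus $\gamma(0)=a$ and $\gamma(1)=b$, and the bound on $Q_1$ follows from $0\le F-Q_1\le\varepsilon$. The point $\gamma(\theta)$ is the first one on the segment with $F\ge\ell(\theta)$, so duality gives a linear program for it.

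For the Lipschitz bound, write $\gamma(\theta)=c^L+\lambda(p(\theta)-c^L)$ and put $c'=c^L+\lambda(p(\theta')-c^L)$. Then

$$\|c'-\gamma(\theta)\|_1\le\Lambda|\theta-\theta'|,\qquad |F(c')-\ell(\theta')|\le2\Lambda\Lambda'|\theta-\theta'|.$$

The points $c'$ and $\gamma(\theta')$ both lie on $[c^L,p(\theta')]$, so they are comparable. By (5), their distance is at most $2\Lambda\Lambda'|\theta-\theta'|/\eta$. □

**Proposition 4.1.** *Let $K=2$. Suppose we are given rational $a,b\in C$ whose $Q_1$-values are within $4\varepsilon$ of $z_1$, with $Q_2(a)\le z_2+4\varepsilon$ and $Q_2(b)\ge z_2-4\varepsilon$. Then a solution can be found in polynomial time.*

*Proof.* If neither $a$ nor $b$ is a solution, then $Q_2(a)<z_2<Q_2(b)$. Along $\gamma$, the value of $Q_1$ stays within $5\varepsilon$ of $z_1$. The function $Q_2\circ\gamma$ has Lipschitz constant $2^{\mathrm{poly}(L)}$, so polynomially many bisection steps bring it within $\varepsilon$ of $z_2$. □

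The difference between two and three targets is also visible geometrically, without any complexity assumption.

**Proposition 4.2.** *For $K=2$, every line parallel to an axis meets the set $\{(Q_1(c),Q_2(c))\mid c\in C\}$ in an interval, possibly empty. For $K=3$ and a box with $m$ free coordinates, such a line can meet the corresponding set in exactly $2^m-1$ points, for an instance of size polynomial in $m$.*

*Proof.* The existence of the path in Lemma 4.1 does not require $a$ and $b$ to be rational. Apply it with $Q_1(a)=Q_1(b)$, use the intermediate value theorem for $Q_2$, and let $\varepsilon\to0$. Compactness of $C$ and symmetry between $Q_1$ and $Q_2$ give the first claim.

For the second, take $\Phi(\beta)=\sum_i2^{i-1}\beta_i$ in Theorem 3.1, and consider the line $z_1=z_2=(m-1)N$. By (4) and Lemma 3.2, every attainable point on it has $z_3=z_1+\Phi(\beta)$ for some $\beta\neq e$. Each such $\beta$ occurs. If it has $j$ zeros, put $u_i=N-N/j$ at the zeros and $u_i=2N$ elsewhere. □

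To find the points $a$ and $b$ in Proposition 4.1, we search along rays from $c^L$. We need to know that $Q_1$ cannot be nearly constant on a typical ray, except close to its maximum.

Write $y(t)=c^L+t(y-c^L)$ and $M=\max_CQ_1$, and define the bands

$$B_j=\{c\in C\mid j\varepsilon\le M-Q_1(c)\le(j+1)\varepsilon\},\qquad 0\le j\le\Lambda^2/\varepsilon.$$

These bands cover $C$. Call $y\in C$ *$\kappa$-central* if $y-c^L\ge\kappa(c^U-c^L)$.

**Lemma 4.2.** *Let $0<\kappa<1$.*

(i) *A uniform $y\in C$ is $\kappa$-central with probability at least $1-n^2\kappa$.*

(ii) *If $y$ is $\kappa$-central and $j\ge1$, then $\{t\in[0,1]\mid y(t)\in B_j\}$ has length at most $1/(\kappa j)$.*

*Proof.* (i) Fix a coordinate $i$, and choose $v\in C$ with $v_i=c_i^U$. The subset $(1-\kappa)C+\kappa v$ of $C$ has relative volume at least $1-n\kappa$, and all its points satisfy the $i$th required inequality. Take a union bound over $i$.

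(ii) Suppose $s<t$ and $y(s),y(t)\in B_j$. Let $x\ge0$ be optimal for $Q_1(y(t))$, and let $c^*$ maximize $Q_1$ over $C$. Then

$$j\varepsilon\le M-Q_1(y(t))\le x^T(c^*-y(t))\le x^T(c^U-c^L)\le x^T(y-c^L)/\kappa .$$

Since $x$ is also feasible for $Q_1(y(s))$,

$$\varepsilon\ge Q_1(y(t))-Q_1(y(s))\ge(t-s)\,x^T(y-c^L)\ge(t-s)\kappa j\varepsilon.\qquad\square$$

## 5. Conditions for polynomial solvability

A single random target needs no condition on $C$.

**Proposition 5.1.** *The class $K=1$ is tractable for random targets.*

*Proof.* Take $T=\lceil4/\delta\rceil$ independent uniform points of $C$. By exchangeability, $Q_1(\hat c)$ lies between the least and the greatest of their values, except with probability $2/(T+1)\le\delta/2$.

Proposition 2.1 supplies rational approximations within $\varepsilon/\Lambda$, with total failure probability $\delta/2$. Consider the two approximations with least and greatest value. Either one of them is a solution, or $z_1$ lies between their values and bisection on the segment joining them finds one. □

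For two targets, we perform the line search of [1] on many random rays and then apply Proposition 4.1. Set

$$\tau=\frac{\delta}{4n},\qquad\kappa=\frac{\delta}{4n^2},\qquad H=1+\ln\Big(1+\frac{\Lambda^2}{\varepsilon}\Big),\qquad T=\Big\lceil\frac8\delta\Big(1+\frac H{\kappa\tau}\Big)\Big\rceil .$$

**Algorithm 1.** Matching two targets when $c^L\in C$

1. Generate independent $y_1',\dots,y_T'$ by Proposition 2.1, each with accuracy $\varepsilon/\Lambda$ and failure probability $\delta/(4T)$.
2. For each $i$, compute the endpoints $a_i\le b_i$ of the segment $\{c\in[c^L,y_i']\mid |Q_1(c)-z_1|\le4\varepsilon\}$. Discard $i$ if the segment is empty.
3. Let $a$ minimize $Q_2$ among the $a_i$, and let $b$ maximize $Q_2$ among the $b_i$.
4. If $a$ and $b$ exist and satisfy the hypothesis of Proposition 4.1, return the solution it provides. Otherwise report failure.

**Theorem 5.1.** *Suppose $K=2$, $c^L\in C$, and $\hat c$ is uniform in $C$. Algorithm 1 runs in time polynomial in $L$ and $1/\delta$. With probability at least $1-\delta$, it returns a solution, whichever target vector generated by $\hat c$ it is given.*

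*Proof.* We have $T=O(n^3H/\delta^3)$ and $H=\mathrm{poly}(L)$, so for the running time only Step 2 needs comment. The function $f(t)=Q_1(y_i'(t))$ is concave and non-decreasing, so it increases strictly until it reaches its maximum. The segment is empty if $f(1)<z_1-4\varepsilon$ or $f(0)>z_1+4\varepsilon$. Otherwise its lower endpoint is the least $t$ with $f(t)\ge z_1-4\varepsilon$. Its upper endpoint is $1$ if $f(1)\le z_1+4\varepsilon$, and is otherwise the least $t$ with $f(t)\ge z_1+4\varepsilon$. These are linear programs.

Let $y_1,\dots,y_T$ be the uniform points coupled with the samples. Call $(\hat c,y_1,\dots,y_T)$ *good* if the union of the segments $[c^L,y_i]$ contains points $a^*,b^*$ whose $Q_1$-values are within $\varepsilon$ of $Q_1(\hat c)$, with

$$Q_2(a^*)\le Q_2(\hat c)\le Q_2(b^*).$$

Suppose the tuple is good and all $T$ couplings succeed. Moving $a^*$ and $b^*$ to the corresponding points of the sampled segments changes each $Q_k$ by at most $\varepsilon$. The moved points therefore lie in the segments of Step 2. Their $Q_2$-values are at most $z_2+2\varepsilon$ and at least $z_2-2\varepsilon$, respectively. Since $Q_2$ is non-decreasing, Step 4 succeeds. The couplings fail with total probability at most $\delta/4$. It thus suffices to show that the tuple is good with probability at least $1-3\delta/4$.

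Let $y_0$ be another independent uniform point, and let $t$ be independent and uniform in $[1-\tau,1]$. For each fixed $t$, the point $y_0(t)$ is uniform on a subset of $C$ of relative volume at least $(1-\tau)^n\ge1-\delta/4$. So we may replace $\hat c$ by $y_0(t)$, at a cost of $\delta/4$ in probability. By Lemma 4.2(i), the point $y_0$ is $\kappa$-central except with probability $\delta/4$.

For each band $B_j$, let $\mu_j^+(y)$ and $\mu_j^-(y)$ be the maximum and minimum of $Q_2$ on $[c^L,y]\cap B_j$. If this set is empty, put $\mu_j^+(y)=-\infty$ and $\mu_j^-(y)=+\infty$. Let $E_j$ be the event that

$$\mu_j^+(y_0)>\max_{i\ge1}\mu_j^+(y_i)\qquad\text{or}\qquad\mu_j^-(y_0)<\min_{i\ge1}\mu_j^-(y_i).$$

Exchangeability of $y_0,\dots,y_T$ gives $\Pr(E_j)\le2/(T+1)$. If $y_0(t)\in B_j$ and $E_j$ does not occur, the tuple is good.

The events $E_j$ do not depend on $t$. Conditional on $y_0,\dots,y_T$ with $y_0$ central, Lemma 4.2(ii) bounds the probability that $y_0(t)\in B_j$ by $1/(\kappa\tau j)$ for $j\ge1$. For $j=0$ we use the bound $1$. Therefore

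$$\Pr(y_0\text{ is central and the tuple is not good})\le\frac2{T+1}\Big(1+\sum_{1\le j\le\Lambda^2/\varepsilon}\frac1{\kappa\tau j}\Big)\le\frac2{T+1}\Big(1+\frac H{\kappa\tau}\Big)\le\frac\delta4 .\qquad\square$$

**Theorem 5.2.** *Assume (A1), (A2), and that one-way functions exist. In each of the four settings of Table 1, the problem with $K\geq1$ targets is tractable if and only if $K$ is at most the tabulated number. If exponentially hard one-way functions exist, the same holds when $C$ is required to be explicit.*

*Proof.* The positive cases are [1, Theorem 5.2], Proposition 5.1 and Theorem 5.1. One-way functions imply $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The first negative case in each setting therefore follows from [1, Lemma 3.1], Proposition 3.1, Theorem 3.2 and Theorem 3.1, respectively. Repeating a function and its target extends these lower bounds to larger $K$. □

### Remarks on the Lower Bounds

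Some complexity assumption is unavoidable. Once optimal vertices of the $K$ programs have been guessed, finding a solution is a linear program. So every case is polynomial if $\mathrm P=\mathrm{NP}$.

The binary encoding of the accuracy is essential for the random-target bounds. If each $Q_k$ ranges over an interval of length $W$, there are at most $(W/\varepsilon+2)^K$ possible rounded targets. By exchangeability, $T$ uniform samples miss the rounded target of $\hat c$ with probability at most $(W/\varepsilon+2)^K/(T+1)$. For fixed $K$, sampling is thus polynomial in $W/\varepsilon$ and $1/\delta$. Theorem 5.1 reduces this dependence to a polynomial in the number of digits for two targets, and Theorem 3.1 rules that out for three.

We leave two questions open. The first is whether ordinary one-way functions suffice for explicit $C$ in Theorem 3.2. The second is whether a constant number of shortest path lengths is hard to match when all link prices are drawn independently, since Corollary 3.1(i) ties several links to each random price.
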